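# Optimal Selection of Particles for Discrete Distributions (OPAD-X)

Claude

*Autonomous unpublished manuscript*

## Abstract

The OPAD method of Afshar, Francis and Cripps assigns KL-optimal weights to a given set of particles. We ask what it costs to make the particles optimal too, when the target is known only through an unnormalized score.

Consider a Metropolis chain with bounded degree and relaxation time $t$, and suppose that the best $K$ particles carry at least half of the target mass. We prove that, apart from burn-in, $O(Kt/\delta)$ iterations of a modified chain find $K$ particles whose KL divergence is within a factor $1+\delta$ of the minimum. The exact minimum takes $O(Kt^2\log K)$ iterations. These bounds depend neither on the number of states nor on how improbable the required particles are. The algorithm has no tuning parameters and can be exponentially faster than OPAD+.

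We also prove a matching lower bound for all algorithms that evaluate scores. For large $K$ and $t$ with $\log K\le 2t$, it determines the worst-case cost up to an absolute constant for every $\delta\in[0,1]$. Deterministic search, in contrast, can require $2^{\Omega(\sqrt t)}$ evaluations for two particles.

## 1 Introduction

A particle approximation of a discrete distribution involves two choices: the states and their weights. Afshar et al. (2024) show that, for fixed states, weights proportional to the target minimize the Kullback–Leibler (KL) divergence. They call the result OPAD. Their states come from a Markov Chain Monte Carlo (MCMC) run, and their variant OPAD+ also keeps the rejected proposals.

It follows that the best approximation with $K$ particles sits on the $K$ most probable states. Finding those states is another matter. Saeedi et al. (2017) optimize the same objective by deterministic search, and Hans et al. (2007) search stochastically for probable regression models. Neither method comes with a bound on the cost of approaching the global optimum.

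Methods with guarantees typically pay the reciprocal of the probability that they must detect, as in the search for nodes of large PageRank (Borgs et al., 2014). Bressan et al. (2018) avoid this dependence for reversible chains, but they estimate the probability of a state that is already given. Sampling without replacement also avoids it, provided that normalized sequential conditionals are available (Shi et al., 2020).

This paper addresses the following question:

*Given a score function and an MCMC proposal, how much work is needed to come within a factor $1+\delta$ of the smallest KL divergence attainable with $K$ particles?*

For symmetric proposals of bounded degree, when the optimal divergence is at most $\log 2$, the answer is:

*Apart from burn-in, the worst-case cost is of order*
$$t\sum_{j=1}^K\min\Big\{\frac1\delta,\frac{Kt}{j}\Big\},$$
*where $t$ is the relaxation time of the chain.*

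The upper bound holds for all parameter values. The lower bound holds for sufficiently large $K$ and $t$ whenever $\delta\ge 1/t$ or $\log K\le 2t$.

The probability of the $K$-th best state does not appear in this formula. An ordinary chain is slow to find that state because it spends almost all of its time among states that it has already seen. Frequency weights need these repeated visits, but OPAD weights do not. Moreover, the current OPAD determines exactly how a stationary chain would leave the known states. Our algorithm, OPAD-X, therefore simulates only excursions away from them. As the missing mass shrinks, a stationary chain spends less time on excursions and also makes discoveries more slowly, and the two effects cancel.

Excursions from a contracted set of states are an existing device. Avrachenkov et al. (2016) use them to estimate sums over graphs, and Teixeira et al. (2020) do so with a growing sequence of sets. The estimates that we need for a single excursion use standard tools for reversible chains (Aldous and Fill, 2002). Our contribution is to show that excursions select particles at optimal cost. We know of no earlier upper or lower bound of this kind for the $K$-particle problem.

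## 2 Optimal Selection of Particles (OPAD-X)

Let $\pi\ge0$ be a score function on a countable set, with finite positive sum $Z$. The target is $\pi^*=\pi/Z$, and $\mathcal X$ is its support. We use the following result (Afshar et al., 2024, Theorem 1). Every distribution $P$ with support $S\subseteq\mathcal X$ satisfies
$$D_{\rm KL}(P\,\|\,\pi^*)\ge-\log\pi^*(S),\tag{1}$$
with equality exactly when $P\propto\pi$ on $S$. This minimizer is the *OPAD on $S$*.

Fix $1\le K<|\mathcal X|$. Let $p_1\ge p_2\ge\cdots$ be the target probabilities, and let $A$ be a set of $K$ most probable states. Put
$$W=\pi^*(A),\qquad T=1-W,\qquad \mathrm{OPT}_K=-\log W .$$
By (1), $\mathrm{OPT}_K$ is the smallest divergence attainable with $K$ particles.

**Definition.** For $\delta\in[0,1]$, a distribution $P$ is a *$(1+\delta)$-optimal $K$-particle approximation* if its support has at most $K$ states and $D_{\rm KL}(P\,\|\,\pi^*)\le(1+\delta)\,\mathrm{OPT}_K$.

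Let $q(y|x)$ be a proposal with $q(y|x)>0$ if and only if $q(x|y)>0$. Assume that each state can propose at most $\Delta$ other states, and set
$$\kappa=\max\Big\{1,\ \sup_x\sum_{y\ne x}q(x|y)\Big\}.$$
Thus $\kappa=1$ for symmetric proposals. The Metropolis–Hastings (MH) kernel $M$ on $\mathcal X$ satisfies
$$\pi^*(x)M(x,y)=\min\{\pi^*(x)q(y|x),\ \pi^*(y)q(x|y)\}\qquad(x\ne y).$$
Inner products, norms and variances are taken under $\pi^*$. For $t\ge1$, the chain has *relaxation time at most $t$* if
$$\operatorname{Var}(f)\le t\,\mathcal E(f)\quad\text{for all }f\in\ell^2(\pi^*),\qquad\text{where }\mathcal E(f)=\langle f,(I-M)f\rangle.\tag{2}$$

> **Algorithm 1: OPAD-X**
>
> **Input:** score $\pi$, proposal $q$, initial state $x_1\in\mathcal X$, budget $N$, number of particles $K$.
>
> **Stage 1 (OPAD+).** Run $N$ MH iterations from $x_1$. Let $S$ consist of $x_1$ and all proposals. Declare all ordered pairs of states unused.
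>
> **Stage 2.** Repeat the following *round*, stopping as soon as $N$ further iterations have been spent.
>
> 1. Let $U$ be the set of unused pairs $(x,y)$ with $x\in S$, $y\ne x$ and $\pi(x)q(y|x)>0$. Stop if $U$ is empty.
> 2. *Launch (one iteration).* Draw $(x,y)\in U$ with probability proportional to $\pi(x)q(y|x)$, and mark it used. If $y\notin S$, apply the MH acceptance test to the move $x\to y$.
> 3. *Excursion.* If $y\notin S$ was accepted, run MH iterations from $y$ until the chain enters $S$. Keep $S$ fixed meanwhile.
> 4. Add $y$ and all proposals of the excursion to $S$.
>
> **Return** the OPAD on the $K$ highest-scoring states of $S\cap\mathcal X$, or on all of them if there are fewer than $K$.

An iteration takes at most one score evaluation. It also takes $O(\Delta+\log N)$ other operations if the total unused weight at each state is stored in a balanced tree. The algorithm does not use $t$, $Z$ or $\delta$. It uses $K$ only in its last line, so a single run serves all values of $K$.

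The analysis rests on the following proposition, which is proved in Appendix A. Write $S^c=\mathcal X\setminus S$, and let $M_S$ be the restriction of the matrix $M$ to $S^c$.

**Proposition 1 (One round).** *Assume (2), and let $\sigma=\pi^*(S)>0$.*

1. *We have $\|M_S\|\le1-\sigma/t$.*

*Suppose now that a round starts from $S$ and $U$, and put $F=\sum_{(x,y)\in U}\pi^*(x)q(y|x)$. Let $L$ be the number of iterations in its excursion, with $L=0$ if there is none.*

2. *The round visits a given set $B\subseteq S^c$ of mass $b$ with probability at least $\dfrac{1}{tF}\,\dfrac{b\sigma}{b+\sigma}$.*
3. *If $0\le\theta\le\sigma/(2t)$, then $\mathbb E[(1+\theta)^L-1]\le2\theta\,\pi^*(S^c)/F$.*

With the convention $1/0=\infty$, define
$$a_j=\min\Big\{\frac1\delta,\frac{\kappa Kt}{j}\Big\},\qquad \Phi=t\sum_{j=1}^Ka_j .$$
Note that $a_1\ge\dots\ge a_K\ge1$. For $\kappa=1$, put $K_\delta=\min\{K,1/(\delta t)\}$. Then
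$$\Phi=\frac{Kt}{\delta}\quad\text{if }\delta\ge\frac1t,\qquad\quad \frac12\le\frac{\Phi}{Kt^2(1+\log K_\delta)}\le1\quad\text{if }\delta<\frac1t.\tag{3}$$
The second statement follows by comparing the sum of $a_j=t\min\{K_\delta,K/j\}$ with the corresponding integral over $[0,K]$.

**Theorem 1 (Main Theorem).**

1. *Assume (2), and let $\delta\in[0,1]$ and $\eta\in(0,1)$. OPAD-X returns a $(1+\delta)$-optimal $K$-particle approximation with probability at least $1-\eta$ whenever*
$$N\ \ge\ K\Delta+24\,e^{\mathrm{OPT}_K}\Big(\Phi+ta_1\log_2\frac2\eta+t\log_2\frac1{\pi^*(x_1)}\Big).\tag{4}$$

2. *There are absolute constants $c,C_0>0$ with the following property. Let $K,t\ge C_0$, $\delta\in[0,1]$ and $\varepsilon>0$, and suppose that $\delta\ge1/t$ or $\log K\le2t$. There exist a finite state space, a symmetric proposal with $\Delta\le4$, a state $x_1$ and a family of scores such that:*
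   - *every score in the family satisfies (2), $\pi^*(x_1)\ge1/3$ and $\mathrm{OPT}_K\le\varepsilon$;*
   - *any randomized algorithm that returns a $(1+\delta)$-optimal $K$-particle approximation with probability at least $2/3$ on each of these scores needs $c\,\Phi$ score evaluations in the worst case.*

   *The algorithm may know the family and may evaluate arbitrary states.*

For the targets in part 2, with $\varepsilon\le\log2$ and $\eta=1/3$, the right side of (4) is $O(\Phi)$. The two parts therefore match. We prove part 1 here and part 2 in Section 4.1.

*Proof of part 1.* Write $b=\pi^*(A\setminus S)$ and $j=|A\setminus S|$. Both are nonincreasing during the run. Call $S$ *successful* if $b\le\delta TW$. The best $K$ states of a successful set have mass at least
$$W-b\ge W(1-\delta T)\ge W(1-T)^\delta=W^{1+\delta}.$$
By (1), it is enough to reach a successful set.

*Stage 1 finds half of the mass of $A$.* If $b>W/2$ after Stage 1, the chain has avoided some $B\subseteq A\setminus\{x_1\}$ with $\pi^*(B)>W/2$. By Proposition 1(1), a fixed such $B$ is avoided with probability
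$$(M_B^N\mathbf 1)(x_1)\le\pi^*(x_1)^{-1/2}\,\|M_B^N\mathbf 1\|\le\pi^*(x_1)^{-1/2}e^{-NW/(2t)}.$$
There are at most $2^K$ choices of $B$. Since $\Phi\ge Kt$ and $a_1\ge1$, condition (4) makes the total probability at most $\eta/2$. From now on assume $b\le W/2$, so that $\sigma=\pi^*(S)\ge W/2\ge b$.

*Before success, the tail is controlled by $b$.* Applying (2) to the indicator of $A$ gives
$$TW\le t\sum_{x\in A,\ y\notin A}\pi^*(y)q(x|y)\le\kappa Kt\,p_K .$$
If $S$ is unsuccessful, then $j\ge1$, $b\ge jp_K$ and $b>\delta TW$. Consequently
$$T\le\frac{a_jb}{W},\qquad \pi^*(S^c)\le T+b\le\frac{2a_jb}{W}.\tag{5}$$

*The cost of a round.* Consider a round that starts from an unsuccessful $S$, and condition on the past. Let $\chi$ indicate that it visits $A\setminus S$, and let $\xi$ indicate that it is launched from a state $x\notin A$. By Proposition 1(2) and the launch rule,
$$\mathbb E\chi\ge\frac{b}{2tF},\qquad \mathbb E\xi\le\frac TF.\tag{6}$$
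Set $\theta=W/(24ta_1)$ and $c_i=a_i/(2a_1)\le1/2$. Then $\theta\le\sigma/(2t)$, and
$$(1+\theta)^{\xi+L}-1\le\tfrac54\big((1+\theta)^L-1\big)+\theta\xi .$$
Proposition 1(3), (5) and (6) now give
$$\mathbb E\big[(1+\theta)^{\xi+L}-1\big]\le\frac{6\theta a_jb}{WF}\le\frac{12\theta ta_j}{W}\,\mathbb E\chi=c_j\,\mathbb E\chi.\tag{7}$$
Both $b$ and $F$ have cancelled.

*Summing over rounds.* Let Stage 2 run without a budget until $S$ is successful. It cannot stop earlier: if $U$ is empty, no transition leaves $S$, and (2) forces $\mathcal X\subseteq S$. Let $Y$ be the running total of $\xi+L$, and define
$$V=(1+\theta)^Y\prod_{i=1}^{j}(1-c_i)^{-1}.$$
If $\chi=1$, then $j$ decreases. A round therefore multiplies $V$ by at most
$$(1+\theta)^{\xi+L}(1-c_j\chi)\le(1+\theta)^{\xi+L}-c_j\chi .$$
By (7), the process $V$ stopped at success is a supermartingale.

Since $1-z\ge4^{-z}$ on $[0,1/2]$, its initial value is at most $2^{\Phi/(ta_1)}$. Also $V\ge(1+\theta)^Y\ge2^{\theta Y}$. By monotone convergence, the final total $Y_\infty$ satisfies $\mathbb E\,2^{\theta Y_\infty}\le2^{\Phi/(ta_1)}$. Markov's inequality gives
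$$\mathbb P\Big(Y_\infty>\frac{24}{W}\Big(\Phi+ta_1\log_2\frac2\eta\Big)\Big)\le\frac\eta2 .$$
The only iterations that $Y_\infty$ does not count are launches from $A$. No pair is launched twice, so there are at most $K\Delta$ of them. As $1/W=e^{\mathrm{OPT}_K}$, success occurs within the budget (4) with probability at least $1-\eta$. $\square$

## 3 MCMC and OPAD-X

The Ising and variable selection experiments of Afshar et al. (2024) use a proposal that flips a uniformly chosen coordinate. For this proposal the term $K\Delta$ in (4) is absorbed by $\Phi$.

**Corollary 1.** *Consider the single-flip proposal on $\{0,1\}^m$. Assume (2) and $\mathrm{OPT}_K\le\log2$, and put $t_0=t\log(1/\pi^*(x_1))$. With probability at least $0.99$, OPAD-X is $(1+\delta)$-optimal with a budget of $O(t_0+Kt/\delta)$. With the same probability it is exactly optimal with a budget of $O(t_0+Kt^2\log(2K))$.*

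*Proof.* Let $f$ be a coordinate that is not constant on $\mathcal X$, and let $p$ be its mean. Then $\mathcal E(f)\le\min\{p,1-p\}/m\le2\operatorname{Var}(f)/m$. Hence $\Delta=m\le2t$. Now apply (3) and (4). $\square$

The proof also shows that the condition $\log K\le2t$ of Theorem 1 covers all pairs $(K,t)$ that can arise for single-flip chains.

The theorem also gives a convergence rate for each individual target.

**Corollary 2.** *Assume (2), let $\mathcal X$ be infinite, and put $K_N=\lfloor N/(\Delta+144t)\rfloor$. For all large $N$, OPAD-X with $K=K_N$ has divergence at most $2\,\mathrm{OPT}_{K_N}$ with probability at least $1-2^{1-K_N}$.*

*Proof.* For large $N$ we have $W\ge1/2$ and $K_N\ge\log_2(1/\pi^*(x_1))$. Apply (4) with $\delta=1$ and $\eta=2^{1-K_N}$. $\square$

No approximation with $N$ particles has divergence below $\mathrm{OPT}_N$. Thus OPAD-X attains the best possible error curve of each such target, up to a factor of two and a constant rescaling of $N$.

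### 3.1 OPAD+

The next result shows that the error of OPAD+ cannot decay faster than $1/N$ on these targets when neighbouring scores are comparable. It applies to OPAD and to frequency weights as well, because their divergences are at least that of OPAD+.

**Proposition 2.** *Assume (2). Suppose that $q$ is symmetric and that $\pi(x)\le\Lambda\pi(y)$ whenever $x,y\in\mathcal X$ and $q(y|x)>0$. Start the chain from a law bounded by $\beta\pi^*$. If $\mathrm{OPT}_K\le\varepsilon<1$ for some $K<|\mathcal X|$, then OPAD+ has divergence at most $\varepsilon$ after $N$ iterations with probability at most*
$$(N+1)\,\beta\Lambda(1+\Lambda)\,\varepsilon .$$

*Proof.* Put $T_k=\sum_{i>k}p_i$, and let $k$ be the least index with $T_k\le\varepsilon$. Since $T_K\le\mathrm{OPT}_K$, we have $1\le k\le K$. By (2), some transition leaves the best $k$ states, so $p_k\le\Lambda p_{k+1}\le\Lambda T_k$. The set $B$ of states of rank at least $k$ therefore satisfies $\varepsilon<\pi^*(B)\le(1+\Lambda)\varepsilon$. By (1), divergence at most $\varepsilon$ requires a particle in $B$.

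At every time the law of the chain is bounded by $\beta\pi^*$. Each proposal therefore equals a given $y\in\mathcal X$ with probability at most $\beta\sum_x\pi^*(x)q(y|x)\le\beta\Lambda\pi^*(y)$. A union bound over the initial state and the $N$ proposals completes the proof. $\square$

For example, take $\pi(k)=4^{-k}$ on the positive integers, with proposals $k\pm1$ and $x_1=1$. Inequality (12) in Appendix B shows that (2) holds with $t=8$. To reach divergence $2\,\mathrm{OPT}_K$, OPAD+ needs $\Omega(4^K)$ iterations, whereas OPAD-X needs $O(K)$. Caching scores would save evaluations for OPAD+, but not iterations.

## 4 Lower Bounds

Both lower bounds use a graph built from the mesh of trees (Leighton, 1992). Let $n=2^d$, and start with an $n\times n$ array of vertices. Add a complete binary tree over each row and another over each column, with the array vertices as leaves. Then add one more complete binary tree, the *trunk*, whose leaves are the $n$ column roots. We call the result a *gadget*, and we call the root of the trunk its *root*.

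We identify each column $\ell$ with its column root. For a row $i$, the *route* $\gamma(i,\ell)$ is the path of $2d$ edges that descends from $\ell$ to the array vertex $(i,\ell)$ and then ascends to the root of row $i$. An evaluation *touches* a row or column if it lies in the corresponding tree. It touches at most one of each.

All graphs below have degree at most four. The proposal chooses each neighbour with probability $1/4$ and otherwise stays in place.

### 4.1 Randomized algorithms

We prove part 2 of Theorem 1. The idea is to hide one probable state in each of a random half of the gadgets. An algorithm then cannot cheaply distinguish an empty gadget from one in which it has been unlucky.

#### 4.1.1 The targets

Set
$$\tau=\frac{t}{900},\qquad G=\lfloor K/2\rfloor,\qquad u=\min\big\{1,\max\{\delta\tau,\,2560/G\}\big\}.$$
Choose the following parameters:

- $s$ is the largest power of two not exceeding $\min\{\tau,\ 1+\log_6(1/u)\}$;
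- $n=2^d$ is the largest power of two not exceeding $2^{-11}s\tau\min\{1/\delta,\tau\}$;
- $\alpha=\max\{\sqrt n,\ n/\tau\}$ and $\rho=\alpha^{1/d}$.

We have $2^{-12}s\tau\le n\le2^{-11}s\tau^2\le\tau^3$, so $d\le3\log_2\tau$. If $C_0$ is large enough, it follows that $G\ge2560$ and
$$2d^2\le\tau,\qquad 4sd^2\le n,\qquad 2^{1/2}\le\rho\le2^{2/3},\qquad s\le\alpha\le\frac{s\tau}2 .\tag{8}$$
To check $s\le\alpha$, note that $s>1$ forces $\delta\tau<1$, in which case $\alpha\ge n/\tau\ge2^{-12}s\tau$.

Take $G$ gadgets, join their roots $r_1,\dots,r_G$ in a path, and let $x_1=r_1$. The trunk vertices at depth $\log_2(4s)$ divide the columns of each gadget into $4s$ equal *blocks*. A gadget is either *inactive* or *active*. An active gadget has a chosen row $i$ and a chosen set $B$ of $s$ columns in distinct blocks. The scores are as follows.

- The root $r_g$ has score $R\,4^{-g}$, where $R\,4^{-G}\ge6n+s\tau$.
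- A trunk vertex at depth $k\ge1$ has score $w_k=\rho^{d-k}$.
- In an active gadget, the root of row $i$ is called the *peak* and has score $s\tau$. Every other vertex outside the trunk has score $d$ times the number of routes $\gamma(i,\ell)$, $\ell\in B$, that pass through it.
- In an inactive gadget, all vertices outside the trunk have score zero.

The total score at depth $k$ of a trunk is $\mu_k=2^kw_k=\alpha(2/\rho)^k$. Since $2/\rho\ge2^{1/3}$ and $\mu_d=n$,
$$\sum_{k=1}^d\mu_k\le5n,\qquad\sum_{k=1}^d\frac1{\mu_k}\le\frac4\alpha.\tag{9}$$

Call a vertex *light* if it is neither a peak nor one of the $r_g$. By (8) and (9), each light vertex has score at most $s\tau/2$, and the light vertices of a gadget have total score at most $5n+2sd^2\le6n$. Thus $A$ contains every $r_g$ and every peak, and $T\le6Gn/Z$. Taking $R$ large gives $\mathrm{OPT}_K\le\varepsilon$. Each $r_g$ carries at least half of the score of its gadget, so $\pi^*(r_1)\ge3/8$.

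The remaining requirement is verified in Appendix B.

**Proposition 3.** *Each of these targets has relaxation time at most $900\tau=t$.*

#### 4.1.2 The number of evaluations

*A good approximation omits few peaks.* Suppose that an output has support $O$, with $|O|\le K$, and omits $j$ peaks. Every state of $O\setminus A$ is light and is no more probable than any state of $A$. Also $|O\setminus A|\le|A\setminus O|$. Hence $\pi^*(O)\le W-js\tau/(2Z)$.

If the output is $(1+\delta)$-optimal, then (1) gives
$$\pi^*(O)\ge W^{1+\delta}\ge W-\delta W\log(1/W)\ge W-\delta T .$$
Combining the two inequalities,
$$j\le\frac{12\,\delta Gn}{s\tau}\le12\cdot2^{-11}G\min\{1,\delta\tau\}\le\frac{Gu}{128}.\tag{10}$$

*A fast algorithm omits many peaks.* Make the gadgets active independently with probability $1/2$. In an active gadget, choose the row uniformly, choose $s$ of the $4s$ blocks uniformly, and choose a uniform column in each chosen block.

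Consider an algorithm that makes at most $Gn/64$ evaluations and evaluates every state that it outputs. By conditioning on its randomness, we may treat it as deterministic.

Say that an active gadget is *exposed* once its chosen row or one of its chosen columns is touched. At that moment we reveal all of its scores for free. Before then, its answers are those of an inactive gadget. The event of seeing a particular transcript is an intersection of events that each concern one gadget. The gadgets are therefore independent given the final transcript.

Call a gadget *quiet* if it is unexposed and has received at most $n/4$ evaluations. At most $G/16$ gadgets receive more than $n/4$. By Chebyshev's inequality, at least $5G/16$ gadgets are inactive with probability at least $0.9$. With at least this probability, there are $G/4$ or more quiet gadgets.

Fix a transcript and a quiet gadget. At least three quarters of its rows are untouched. At least $2s$ of its blocks have half or more of their columns untouched. A random active configuration thus avoids all touched rows and columns with probability
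$$v\ \ge\ \frac34\cdot\frac{\binom{2s}{s}}{\binom{4s}{s}}\cdot2^{-s}\ \ge\ \frac34\,6^{-s}\ \ge\ \frac u8 .$$
By Bayes' rule, the gadget is active with conditional probability $v/(1+v)\ge u/16$. In that case its peak has not been evaluated, and so it is omitted from the output.

Given a transcript with at least $G/4$ quiet gadgets, the number of omitted peaks therefore stochastically dominates a binomial variable with mean at least $Gu/64\ge40$. By Chebyshev's inequality, it exceeds $Gu/128$ with probability at least $0.9$. By (10), the algorithm fails with probability at least $0.81$.

*The resulting bound.* Evaluating the output costs at most $K$. An algorithm with success probability $2/3$ consequently needs more than $Gn/64-K\ge Gn/128$ evaluations, provided that $C_0$ is large. Up to an absolute constant, this is at least
$$Ks\,t\min\{1/\delta,\ t\}.\tag{11}$$
If $\delta\ge1/t$, then (11) is at least $Kt/\delta=\Phi$.

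Suppose instead that $\delta<1/t$ and $\log K\le2t$. Then $1/u\ge\max\{1,c'K_\delta\}$ for an absolute constant $c'>0$. Both $\tau$ and $1+\log_6(1/u)$ are therefore at least a constant times $1+\log K_\delta$, and so is $s$. By (3), the quantity (11) is again at least a constant times $\Phi$. $\square$

### 4.2 Deterministic algorithms

Once the weights no longer depend on visit counts, it is tempting to replace the chain by best-first or beam search. The following theorem shows that this can be exponentially worse.

**Theorem 2.** *For each $d\ge3$ there is a family of targets on one gadget with relaxation time at most $t=132d^2$, with $\pi^*(x_1)\ge1/2$, and with the following property. Every deterministic algorithm that returns a $2$-optimal two-particle approximation on each target needs at least $2^{d-1}-1$ evaluations in the worst case. OPAD-X succeeds with probability $0.99$ in $O(d^2)$ iterations.*

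*Proof.* Choose a row $i$ and any set $B$ of $n/2$ columns. For each column $\ell$, let $\Gamma_\ell$ be the trunk path from the root $x_1$ to $\ell$, continued along $\gamma(i,\ell)$ if $\ell\in B$. Give $x_1$ the score $6dn$, and give the root $y$ of row $i$ the score $4dn$. The score of every other vertex is the number of paths $\Gamma_\ell$ through it.

These other scores are each at most $n/2$ and sum to at most $2dn$. Hence $\pi^*(x_1)\ge1/2$, $A=\{x_1,y\}$ and $T\le2dn/Z$. Two particles that omit $y$ have mass at most $W-(4dn-n/2)/Z<W-T\le W^2$. They are therefore not $2$-optimal.

To bound the relaxation time, let $f(x_1)=0$ and put $J=\sum_\ell\max_{v\in\Gamma_\ell}f(v)^2$. Each path has at most $3d$ edges, and the number of paths through an edge is at most the smaller of its endpoint scores. By Cauchy–Schwarz,
$$J\le3d\sum_{\text{edges }\{v,v'\}}\min\{\pi(v),\pi(v')\}\,(f(v)-f(v'))^2=12dZ\,\mathcal E(f).$$
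The vertex $y$ contributes at most $8dJ$ to $\sum_v\pi(v)f(v)^2$, and the others contribute at most $3dJ$. Thus $\operatorname{Var}(f)\le132d^2\,\mathcal E(f)$. The claim for OPAD-X follows from Theorem 1.

Finally, answer the evaluations of a deterministic algorithm with the stated scores on the trunk and with zero elsewhere. Suppose that it makes at most $n/2-2$ evaluations. These and its two outputs touch at most $n/2$ rows and $n/2$ columns. Choose $i$ and $B$ among the untouched ones. The resulting target agrees with every answer, and the output omits $y$. $\square$

## 5 Conclusion

OPAD weights make repeated visits to known states unnecessary. Skipping those visits turns a reversible MH chain into an algorithm that selects near-optimal particles, at a cost governed by their number and by the relaxation time. In the range of Theorem 1, no algorithm based on score evaluations improves on this cost by more than a constant factor in the worst case. Both OPAD+ and deterministic search can be exponentially slower.

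The results have limits. When $\delta<1/t$ and $\log K>2t$, the lower bound (11) is of order at least $Kt^2$, which leaves a gap of at most $O(\log K)$. We do not claim that the factor $e^{\mathrm{OPT}_K}$ in (4) is sharp when the best $K$ particles carry little mass. A diffuse target may also need exponentially many particles, however they are selected. Finally, the guarantees concern KL divergence, and we have not evaluated OPAD-X experimentally.

## A Proof of Proposition 1

*Part 1.* Let $f$ vanish on $S$. Cauchy–Schwarz gives $\langle f,\mathbf 1\rangle^2\le(1-\sigma)\|f\|^2$, so $\operatorname{Var}(f)\ge\sigma\|f\|^2$. By (2), $\langle f,Mf\rangle\le(1-\sigma/t)\|f\|^2$. The same bound applies to $|f|$, and $|\langle f,Mf\rangle|\le\langle|f|,M|f|\rangle$. Since $M_S$ is self-adjoint, its norm is at most $1-\sigma/t$.

*The entrance law.* At the start of a round, every used pair has its second state in $S$. Thus $U$ contains all possible moves from $S\cap\mathcal X$ to $S^c$. The probability that the round starts an excursion at $y\in S^c$ is therefore
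$$\nu(y)=\frac1F\sum_{x\in S\cap\mathcal X}\pi^*(x)M(x,y)=\frac{\pi^*(y)}F\,\big((I-M_S)\mathbf 1\big)(y),$$
where the second equality uses reversibility.

*Part 2.* Let $h(x)$ be the probability that the chain started at $x$ reaches $B$ before $S$. Then $h=1$ on $B$, $h=0$ on $S$, and $Mh=h$ elsewhere. Hence
$$\mathcal E(h)=\langle\mathbf 1-h,(I-M)(\mathbf 1-h)\rangle=\sum_{x\in S\cap\mathcal X}\pi^*(x)(Mh)(x)=F\sum_{y\in S^c}\nu(y)h(y).$$
The last sum is the probability that the round visits $B$. Moreover,
$$\operatorname{Var}(h)\ge\min_{z\in\mathbb R}\{b(1-z)^2+\sigma z^2\}=\frac{b\sigma}{b+\sigma}.$$
The claim follows from (2).

*Part 3.* Let $\omega$ be the spectral measure of $M_S$ for the vector $\mathbf 1$ on $S^c$. It has total mass $\pi^*(S^c)$, and by part 1 it is supported on $|\lambda|\le1-\sigma/t$. For $k\ge0$,
$$\mathbb P(L>k)=\sum_{y\in S^c}\nu(y)(M_S^k\mathbf 1)(y)=\frac1F\int(1-\lambda)\lambda^k\,d\omega(\lambda).$$
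Since $(1+\theta)(1-\sigma/t)<1$, the following series converges absolutely:
$$\mathbb E[(1+\theta)^L-1]=\theta\sum_{k\ge0}(1+\theta)^k\,\mathbb P(L>k)=\frac\theta F\int\frac{1-\lambda}{1-\lambda-\theta\lambda}\,d\omega(\lambda).$$
On the support of $\omega$ we have $\theta\lambda\le\sigma/(2t)\le(1-\lambda)/2$. The integrand is therefore at most $2$. $\square$

## B Proof of Proposition 3

Define the *conductance* of an edge to be the smaller of its endpoint scores. Fix a function $f$, and let $\nabla_e$ be its increment along the edge $e$. Let $H$ be the sum of $\nabla_e^2$ over all edges, weighted by conductance. Then $\mathcal E(f)=H/(4Z)$. Write $H=H_0+\sum_gH_g$, where $H_0$ comes from the path of roots and $H_g$ from gadget $g$. We first fix a gadget and put $\phi=f-f(r_g)$.

*The trunk.* Let $v$ have depth $k$, and let $e_1,\dots,e_k$ be the edges from the root to $v$. By Cauchy–Schwarz and (9),
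$$\phi(v)^2\le\frac4\alpha\sum_{i\le k}\mu_i\nabla_{e_i}^2 .$$
An edge ending at depth $i$ has conductance $w_i$ and lies above $2^{k-i}$ vertices of depth $k$. Multiplying by $w_k$ and summing over that depth gives at most $(4\mu_k/\alpha)H_g$. By (9) and $\alpha\ge n/\tau$,
$$\sum_{v\in\text{trunk}}\pi(v)\phi(v)^2\le\frac{20n}{\alpha}H_g\le20\tau H_g .$$

*The chosen columns.* Suppose that the gadget is active. Since the columns of $B$ lie in distinct blocks, a trunk edge ending at depth $k$ lies above at most $z_k=1+4s2^{-k}$ of them. By (8) and (9),
$$\sum_{k=1}^d\frac{z_k}{w_k}\le\frac1{1-2^{-1/2}}+\frac{16s}\alpha\le20 .$$
Cauchy–Schwarz along the trunk path to $\ell$ gives $\phi(\ell)^2\le20\sum_k(w_k/z_k)\nabla_{e_k}^2$. Summing over $B$ yields $\sum_{\ell\in B}\phi(\ell)^2\le20H_g$.

*The routes.* Let $\gamma_\ell$ be the route from $\ell\in B$ to the peak. Assign weight $1$ to its first edge and weight $d$ to each of its other $2d-1$ edges. The weights that different routes assign to an edge sum to at most its conductance. The reciprocal weights along one route sum to at most $3$. By Cauchy–Schwarz,
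$$\sum_{\ell\in B}\max_{v\in\gamma_\ell}(\phi(v)-\phi(\ell))^2\le3H_g,\qquad\text{so}\qquad\sum_{\ell\in B}\max_{v\in\gamma_\ell}\phi(v)^2\le46H_g .$$
Each route accounts for score at most $2d^2\le\tau$ on its interior vertices, and for score $\tau$ at the peak. The vertices outside the trunk therefore contribute at most $92\tau H_g$. Whether or not the gadget is active,
$$\sum_{v\in\text{gadget }g}\pi(v)(f(v)-f(r_g))^2\le112\tau H_g .$$

*The path of roots.* Put $\nabla_i=f(r_i)-f(r_{i-1})$. The corresponding edge has conductance $R4^{-i}$. Cauchy–Schwarz gives $(f(r_g)-f(r_1))^2\le2^{g+1}\sum_{i=2}^g2^{-i}\nabla_i^2$. Exchanging the order of summation,
$$\sum_gR4^{-g}(f(r_g)-f(r_1))^2\le4\sum_{i\ge2}R4^{-i}\nabla_i^2=4H_0 .\tag{12}$$

Finally, gadget $g$ has total score at most $2R4^{-g}$. Splitting $f(v)-f(r_1)$ at the root of the gadget that contains $v$, we obtain
$$Z\operatorname{Var}(f)\le\sum_v\pi(v)(f(v)-f(r_1))^2\le224\tau\sum_gH_g+16H_0\le224\tau H .$$
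Hence $\operatorname{Var}(f)\le896\tau\,\mathcal E(f)\le t\,\mathcal E(f)$. $\square$
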